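# Fair One-to-one Assignment with Analytic Welfare Functions: A Rank Dichotomy under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to give $n$ objects to $n$ agents, one each, so as to maximize a welfare function $W$ of the distribution of their utilities, which lie in $[0,1]$. We assume that $W$ is monotone, Hölder continuous, computable in polynomial time, and uniformly analytic in the proportions of agents at each utility level. The *rank* $k$ of $W$ is the supremum of the ranks of its Hessians in these proportions. If $k$ is finite, a randomized algorithm comes within an additive $\varepsilon$ of the optimum in time $(L/\varepsilon)^{O(k+1)}$, where $L$ is the input size. Under the randomized Exponential Time Hypothesis (ETH), an exponent linear in $k$ is necessary for every such $W$, so a fully polynomial scheme exists exactly when the rank is finite. Under the same assumptions, the mean is the only function that has such a scheme and commutes with changes of the unit and origin of utility. In particular, Gini welfare has none.

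**Keywords** Assignment problem · Fairness · Social welfare function · Gini index · Complexity dichotomy

## 1 Introduction

Economists have proposed many ways of trading total satisfaction against inequality, including the functions of Gini, Nash, Atkinson and Kolm. A planner choosing among them needs to know which ones can be optimized. One-to-one assignment is a natural place to ask. Maximizing the sum of utilities is easy there [11], so any difficulty comes from the criterion itself.

An instance is an $n\times n$ matrix $U$, where $U_{ij}\in[0,1]$ is the utility of object $j$ for agent $i$. Consider

$$U=\frac1{10}\begin{pmatrix}2&4&0\\5&10&0\\0&0&z\end{pmatrix}.$$

The two reasonable assignments give the utilities $(2,10,z)/10$ and $(4,5,z)/10$. Gini welfare applies the weights $(5,3,1)/9$ to the utilities sorted from worst to best. For $z=1$ the two values are $21/90$ and $22/90$. For $z=10$ they are $50/90$ and $45/90$. Thus the best choice for the first two agents depends on the third, who competes with neither of them.

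Lesca, Minoux and Perny [12] showed that such interactions can make the problem NP-hard. They treat ordered weighted averages (OWA) with non-increasing weights, also called generalized Gini functions [17]. Their reduction builds exponentially spread weights from a Boolean formula. They also give a polynomial algorithm for a bounded number of distinct weights, and ask for tractable cases among more general aggregation functions.

We address the broad form of this question: *given a fixed welfare function, how hard is it to optimize?* We consider functions $W$ of the distribution of utilities. The gradient of $W$ with respect to the distribution gives the marginal social value of each utility level, which is Machina's local utility [13]. The rank of the Hessian counts the independent ways in which these values respond to the rest of society.

Our results concern the *admissible* functions of Definition 1, which are monotone, Hölder continuous, efficiently computable and uniformly $C^3$. Let $\chi(W)$ be the best exponent of a running time polynomial in the input size and in $1/\varepsilon$, where $\varepsilon$ is the additive error. Under the randomized ETH we prove the following.

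- If an admissible $W$ is analytic, or convex in the distribution, then
$$c\,(\operatorname{rank}W+1)\le\chi(W)+1\le C\,(\operatorname{rank}W+1)$$
for absolute constants $c,C>0$. This includes infinite rank. The upper bound is unconditional.
- If an admissible analytic $W$ satisfies $W(aX+b)=aW(X)+b$ for $a>0$, as normalized OWAs do, then $\chi(W)$ is finite only when $W$ is the mean.

The second statement is a computational counterpart of Maskin's theorem [14], which derives utilitarianism from this kind of invariance and from separability, among other axioms. For analytic functions, tractability can take the place of separability.

Section 2 states the problem and reviews earlier work. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 treats functions that commute with changes of scale, and Section 6 concludes.

## 2 The welfare assignment problem

A *welfare function* gives a value $W(X)$ to each random variable $X$ with finitely many values in $[0,1]$, and depends only on the law of $X$. The welfare $W(\pi)$ of an assignment $\pi$ is obtained by taking for $X$ the utility of a uniformly random agent.

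For a finite set $T\subset(0,1]$, let $\Delta_T=\{p\in\mathbb R^T:p\ge0,\ \sum_xp_x\le1\}$. A point $p$ represents the law with mass $p_x$ at $x$ and the remaining mass at $0$. We write $W_T$ for the resulting function on $\Delta_T$, $e_x$ for the unit vectors, $\partial_x$ for $\partial/\partial p_x$, and $H(p)$ for the Hessian. The submatrix of $H$ with rows $I$ and columns $J$ is $H_{IJ}$.

**Definition 1** *$W$ is* admissible *if there are constants $M$ and $\alpha\in(0,1]$ such that:*

- *(A1) $X\le Y$ implies $W(X)\le W(Y)$;*
- *(A2) $|X-Y|\le h$ implies $|W(X)-W(Y)|\le Mh^\alpha$;*
- *(A3) every $W_T$ is $C^3$ on $\Delta_T$, with all partial derivatives of order $0$ to $3$ bounded by $M$;*
- *(A4) on a rational law, $W$ can be computed within $2^{-b}$ in time polynomial in $b$ and in the size of the law.*

*It is* convex *if every $W_T$ is convex. It is* analytic *if, for some $\rho>0$, every $W_T$ extends holomorphically to the complex points at $\ell_1$-distance less than $2\rho$ from $\Delta_T$, with a bound independent of $T$.*

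If $W$ is analytic, Cauchy's estimates bound its partial derivatives of each fixed order, independently of $T$, within distance $\rho$ of $\Delta_T$.

**Definition 2** *The* rank *of $W$ is the supremum of $\operatorname{rank}H(p)$ over all $T$ and all $p\in\Delta_T$.*

Table 1 lists some admissible analytic functions, with $\ell(s)=2\log\frac{1+e^s}{2}$. Replacing $\ell(s)$ by $2\max(s,0)$ in the two smoothed functions gives the mean of the poorer half and the welfare function of the Pietra index.

**Table 1** Some welfare functions and their ranks

| Function | $W(X)$ | Rank |
|---|---|---|
| Utilitarian | $\mathbb EX$ | 0 |
| Kolm | $-\log\mathbb Ee^{-X}$ | 1 |
| Nash (shifted) | $\exp\mathbb E\log(1+X)$ | 1 |
| Mean–variance | $\mathbb EX-\frac12\operatorname{Var}X$ | 1 |
| Smoothed Lorenz component, see [2] | $\max_t\{t-\mathbb E\,\ell(t-X)\}$ | 1 |
| Smoothed Pietra | $\mathbb EX-\frac12\mathbb E\,\ell(\mathbb EX-X)$ | $\le2$ |
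| Gini | $\int_0^1\Pr(X>t)^2\,dt$ | $\infty$ |

For a fixed $W$, the problem is as follows.

> $W$-ASSIGNMENT
> INSTANCE: A rational matrix $U\in[0,1]^{n\times n}$ of bit size $L$, and a number $\varepsilon$ that is the inverse of a positive integer.
> TASK: Find an assignment $\pi$ with $W(\pi)\ge\max_{\pi'}W(\pi')-\varepsilon$.

Let $\chi(W)$ be the infimum of the $a\ge0$ for which a randomized algorithm solves this problem with probability at least $2/3$ in time $O((L/\varepsilon)^a)$. We say that $W$ has a *fully polynomial scheme* if $\chi(W)<\infty$. An exact polynomial algorithm would give such a scheme. So would a fully polynomial scheme with relative error, since $W$ is bounded.

Known results concern particular families of functions. Gupta and Punnen [6] optimize one Lorenz component by enumerating a threshold, and [12] iterates this enumeration. Hastings, Oren and Reingold [8] revisit fair OWAs and solve the case of weights that are uniform on an interval of ranks. Generalized Gini optimization is also studied in [5, 16].

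Berstein and Onn [3] and Mittal and Schulz [15] treat objectives that depend on a fixed number of *given* sums. Finite rank is a weaker condition. For example, the gradients of the smoothed Lorenz component are the functions $x\mapsto\ell(t)-\ell(t-x)$, for $t\in[0,1]$. They have distinct complex singularities and are therefore linearly independent. This function of rank one is thus not determined by any finite list of sums.

Below, multiplicative constants in $O(\cdot)$ may depend on $W$ and on fixed parameters, but not on the instance. Constants hidden in exponents are absolute. We need two elementary lemmas.

**Lemma 1** *Let $W$ be admissible. Let $j\in\{1,2\}$, or let $j$ be any fixed positive integer if $W$ is analytic.*

*(i) For rational data, $\partial_{x_1}\cdots\partial_{x_j}W(p)$ can be computed within $2^{-b}$ in time polynomial in $b$ and in the size of the data.*

*(ii) This derivative is Hölder continuous in $x_1,\dots,x_j$ and in the locations of the atoms of $p$.*

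*(iii) $\partial_xW(p)$ is non-negative and non-decreasing in $x$.*

*Proof* For $0<h\le1/j$,
$$\partial_{x_1}\cdots\partial_{x_j}W(p)=h^{-j}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\,W\Big((1-jh)p+h\sum_{i\in S}e_{x_i}\Big)+O(h).$$
Indeed, the difference quotient averages the derivative over points within distance $2jh$ of $p$. Now (A4) gives (i), and (A1) gives (iii). By (A2), moving all utilities by at most $\eta$ changes the derivative by $O(\eta^\alpha h^{-j}+h)$. Taking $h=\eta^{\alpha/(j+1)}/j$ gives (ii). □

A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. By (ii), if $\operatorname{rank}W\ge r$, there are a rational law $p$ and a set $I$ of at least $r$ rational utilities with $\det H_{II}(p)\ne0$. We call $(p,I)$ a *witness*.

**Lemma 2** *Fix $j$ and $r$. Let $G$ be a $C^{r+1}$ function on $[0,h]^j$ whose derivatives of order $r+1$ are $O(1)$. Then each partial derivative of order $i\le r$ at $0$ is $O\big(h^{-i}(\max|G|+h^{r+1})\big)$.*

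*Proof* On the unit cube, the Taylor polynomial of degree $r$ of $t\mapsto G(ht)$ is bounded by $\max|G|+O(h^{r+1})$. All norms on polynomials of degree at most $r$ are equivalent, so its coefficients satisfy the same bound up to a constant factor. □

## 3 Complexity of the $W$-assignment problem

The randomized ETH asserts that, for some $s>0$, no bounded-error algorithm solves 3SAT with $v$ variables in time $O(2^{sv})$. We start from 1-IN-3SAT, where each clause has three distinct variables and must contain exactly one true literal. A disjunction $a\vee b\vee c$ is expressed by the clauses $(\neg a,x,y)$, $(b,y,z)$, $(\neg c,z,w)$ with new variables $x,y,z,w$. By the sparsification lemma [9], the hypothesis gives an $s_0>0$ such that 1-IN-3SAT with $m$ clauses has no bounded-error algorithm running in time $O(2^{s_0m})$.

Throughout this section, $W$ is admissible and $\kappa\ge1$ is a fixed integer with $\operatorname{rank}W\ge4\kappa+3$. We assume that $m$ is large.

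### 3.1 Reduction from 1-IN-3SAT

We cannot adapt $W$ to the formula. Instead, we keep the distribution of utilities close to one fixed law, cancel the first-order variation of $W$, and encode the formula in the second-order variation.

*The base law.* Take a witness $(p,I)$ with $|I|\ge4\kappa+3$. Put $x_*=\min I$ and $f(x)=\partial_xW(p)$. Row $x_*$ of the Hessian is nonzero, so the non-negative function $\partial_{x_*}W$ does not vanish identically near $p$. After a small change of $p$, we may therefore choose a rational $\gamma>0$ with $f(x_*)>8\gamma$.

Choose a finite rational set $T$ containing $I$ and the positive atoms of $p$. We call $T\cap[x_*,\max I]$ the *grid*. By Lemma 1(ii), we can take it so fine that $f$ differs by less than $\gamma$ between neighbouring grid points. A last small change makes $p$ rational and interior to $\Delta_T$. It preserves these strict inequalities and the nonsingularity of $H_{II}$. From now on, $f$ and $H$ refer to this $p$.

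For some sign $\sigma\in\{-1,1\}$, the form $\sigma H_{II}$ is positive definite on a subspace of dimension $2\kappa+2$. Imposing two linear equations, we obtain a linear map $\Gamma:\mathbb R^{2\kappa}\to\mathbb R^I$ such that
$$\sum_x(\Gamma y)_x=0,\qquad f\cdot\Gamma y=0,\qquad(\Gamma y)^\top H\,\Gamma y=\sigma\|y\|_2^2.\tag{1}$$

These data depend only on $W$ and $\kappa$. We can obtain $\Gamma$ by solving the two equations with fixed pivots, taking fixed rational combinations of the solutions that span a definite subspace, and applying Gram–Schmidt. Lemma 1 therefore lets us compute $b$ bits of $\Gamma$ in time polynomial in $b$.

*A selection problem.* Given finite sets $Y_1,\dots,Y_r\subset\mathbb Q^{2\kappa}$, a *selection* chooses one *option* $y_i$ in each $Y_i$. Its value is $\sigma\|\sum_iy_i\|_2^2$. The next lemma uses two familiar encodings: digits, as for subset sum, and circles in orthogonal planes, as in [10].

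**Lemma 3** *Let $B=2^{9\lceil m/\kappa\rceil}$. In time $B^{O(1)}$ one can construct sets $Y_i$ and a number $\theta$ such that the best selection has value $\theta$ if the formula is satisfiable, and at most $\theta-1$ otherwise. The numbers $r$, $|Y_i|$, $|\theta|$ and the norms of the options are at most $B$.*

*Proof* Put $b=\lceil m/\kappa\rceil$.

Suppose $\sigma=-1$. Split the clauses into $\kappa$ groups of size at most $b$. Represent clause $j$ of group $i$ by $4^j$ times the $i$-th unit vector. For each variable, form a set with one option per truth value, namely the sum of the vectors of the clauses in which that value makes a literal true. Add a singleton containing minus the sum of all clause vectors. By uniqueness of base-4 expansions, a selection sums to zero exactly when each clause has one true literal. All vectors are integral, so we take $\theta=0$.

Suppose $\sigma=1$. Split the variables into $\kappa$ groups of size at most $3b$, and reserve one coordinate plane for each group. Put $R=2^{3b}$. Represent the truth assignments of a group by distinct points among
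$$R\Big(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2}\Big),\qquad t=0,\tfrac1R,\dots,\tfrac{R-1}R.$$
These points have norm $R$ and mutual distances at least $1$.

For each clause, form a set with one option for each way of satisfying it by assigning all groups that it meets. The option has the corresponding points in the planes of those groups, and zero elsewhere. There are at most $R^3=B$ options. If $r_i$ clauses meet group $i$ and select the points $c_1,\dots,c_{r_i}$ there, this plane contributes
$$r_i^2R^2-\sum_{j<l}\|c_j-c_l\|_2^2.$$
The value is thus $\theta=R^2\sum_ir_i^2$ if all choices agree, and at most $\theta-1$ otherwise. In both cases, the remaining size bounds hold for large $m$. □

*Turning options into changes of utility.* Put $\Lambda=B^4$. Let $n$ be the least integer at least $B^{21}$ for which $np$ is integral, and put $\eta=1/(nB)$. A *step* $s\to t$ has vector $e_t-e_s$ and increment $f(t)-f(s)$.

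For each option $y$, we construct a nonempty list of $O(\Lambda B)$ steps. Each step starts on the grid and ends in $[x_*,\max I]$. The sum $v(y)$ of their vectors will satisfy
$$\|v(y)-\Lambda\Gamma y\|_1=O(1),\qquad|f\cdot v(y)|\le\eta,\tag{2}$$
and all partial sums of the increments will lie in $[-3\gamma,3\gamma]$.

First round $\Lambda\Gamma y$, with error $O(1)$, to an integer vector on $I$ whose coordinates sum to zero. Decompose this vector into steps between neighbouring grid points, and add the step $x_*\to x_*$. By (1), the total increment is $O(1)$. It is zero if $f$ is constant on the grid.

Otherwise, fix two neighbouring grid points with different values of $f$. Cancel the total increment by $O(1)$ full steps between them and one partial step. By Lemma 1, bisection finds an endpoint for the partial step that has $O(\log B)$ bits and leaves an error at most $\eta$. This gives (2).

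Every increment has absolute value less than $\gamma$. Order the steps greedily, choosing an increment of sign opposite to the current sum whenever one remains. When none remains, the sum moves monotonically to its final value. If this is done with approximate increments of total error at most $\eta$, the true partial sums are bounded by $\gamma+2\eta\le3\gamma$.

*Definition of the utilities.* Each set $Y_i$ gives a gadget. It contains a *chooser* agent, a *spare* object, and one path for each option.

The path of a list $s_1\to t_1,\dots,s_l\to t_l$ has agents $a_1,\dots,a_l$ and objects $o_1,\dots,o_l$. Agent $a_j$ has utility $s_j$ for $o_j$ and $t_j$ for $o_{j+1}$, where $o_{l+1}$ is the spare object. The chooser has utility $x_*$ for the first object of each path of its gadget.

There are $n_0=O(B^7)$ gadget agents, and as many gadget objects. Let $v^0\in\mathbb Z^T$ count the utilities $s_j$ of all path agents, together with one utility $x_*$ per chooser. For each $x\in T$, add $np_x-v^0_x$ *padding* agents, each with a private object of utility $x$. These numbers are non-negative for large $m$. Add also $n(1-\sum_xp_x)$ padding agents with private objects of utility $0$.

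All unspecified utilities are $0$. The instance has $n$ agents.

### 3.2 Preliminary results

Call an assignment *normal* if every padding agent receives its private object. Any assignment can be made normal without lowering a utility. Gadget agents holding gadget objects keep them, and the other gadget agents take the remaining gadget objects. By (A1), welfare does not decrease.

A normal assignment is *consistent* if all gadget agents have positive utility. In that case each chooser takes the first object of one path. All agents on this path must move forward, and the last takes the spare object. On every other path, working backwards shows that $a_j$ receives $o_j$. Consistent assignments therefore correspond exactly to selections.

Enlarge $T$ by the endpoints of the partial steps. The law of a normal assignment is then $p+v/n$, where $v^0+v$ counts the positive utilities of gadget agents. We have $\|v\|_1\le2n_0$. For a consistent assignment, $v=\sum_iv(y_i)$.

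**Lemma 4** *A consistent assignment satisfies $|f\cdot v|\le1/n$. Any other normal assignment satisfies $f\cdot v\le1/n-2\gamma$.*

*Proof* The first claim follows from (2) and $r\eta\le1/n$.

For the second, we define potentials $\omega$. Choosers and spare objects have potential $f(x_*)/2$. On a path, for $j\le l$, put
$$\omega(o_j)=\frac{f(x_*)}2+\sum_{i<j}\big(f(t_i)-f(s_i)\big),\qquad\omega(a_j)=f(s_j)-\omega(o_j).$$
Since $f(s_j)\ge f(x_*)>8\gamma$ and the partial sums are bounded by $3\gamma$, every potential is at least $\gamma$. Their total is $f\cdot v^0$.

For a gadget pair $(a,o)$ of utility $u>0$, we have $f(u)=\omega(a)+\omega(o)$, except for an error at most $\eta$ when $o$ is spare. A pair of utility $0$ contributes nothing to $f\cdot(v^0+v)$, although its potentials sum to at least $2\gamma$. If such a pair is used, summing over the assignment gives
$$f\cdot(v^0+v)\le f\cdot v^0+r\eta-2\gamma.\qquad\square$$

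**Lemma 5** *Put $\Phi(\pi)=2n^2(W(\pi)-W(p))$. If $\pi$ is consistent and its selection has value $V$, then $\Phi(\pi)=\Lambda^2(V+O(1/B))$. If $\pi$ is normal but not consistent, then $\Phi(\pi)\le-\gamma n$.*

*Proof* By (A3) and Taylor's formula,
$$\Phi(\pi)=2n\,f\cdot v+v^\top Hv+O(n_0^3/n),$$
and the last term is $O(1)$.

In the consistent case, the first term is $O(1)$ by Lemma 4. Moreover, $v$ is within $O(B)$ of $\Lambda\Gamma\sum_iy_i$, whose norm is $O(\Lambda B^2)$. By (1), $v^\top Hv=\Lambda^2V+O(\Lambda B^3)$, which gives the claim.

In the other case, Lemma 4 gives $\Phi(\pi)\le-4\gamma n+O(n_0^2)\le-\gamma n$. □

### 3.3 The lower bound

**Theorem 1** *Under the randomized ETH, there is an absolute constant $c>0$ such that every admissible $W$ satisfies $\chi(W)+1\ge c\,(\operatorname{rank}W+1)$. In particular, an admissible function of infinite rank has no fully polynomial scheme.*

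*Proof* Suppose that an algorithm runs in time $O((L/\varepsilon)^a)$. Apply it to our instance with $\varepsilon=n^{-2}$, and make its output normal. Accept if the result is consistent and its selection has value greater than $\theta-1$. By Lemma 3, an unsatisfiable formula is never accepted.

If the formula is satisfiable and the algorithm succeeds, its output has $\Phi\ge\Lambda^2(\theta-O(1/B))-2$. Since $\Lambda^2|\theta|\le B^9$ and $n\ge B^{21}$, Lemma 5 shows that this output is consistent and has value $\theta-O(1/B)$ or more. We therefore accept.

The construction takes time $B^{O(1)}$, and $L/\varepsilon=O(n^5)$. The total time is thus $O(2^{c_1(a+1)m/\kappa})$ for an absolute constant $c_1$. Hence $a+1\ge s_0\kappa/c_1$ whenever $4\kappa+3\le\operatorname{rank}W$. This proves the bound for rank at least $7$. For smaller ranks it is trivial once $c\le1/7$. □

## 4 Welfare functions of finite rank

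### 4.1 An algorithm for analytic functions

Let $W$ be admissible and analytic, with finite rank $k$. By (A2), we may round the utilities to $O(\log(2/\varepsilon))$ bits while changing every welfare value by at most $\varepsilon/4$. If $k=0$, then $W$ is affine in the law and the Hungarian algorithm applies. Assume that $k\ge1$.

Fix a witness $(p^0,I)$ with $|I|=k$. Let $T$ consist of $I$, the positive atoms of $p^0$, and the positive entries of $U$. Thus $|T|=O(n^2)$. Write $F=W_T$, $\Delta=\Delta_T$ and $D=\det H_{II}$.

The idea is that $F$ is affine along certain subspaces of codimension $k$. Their directions vary from place to place, but each contains a law with at most $k+1$ atoms. We can therefore list them approximately by examining only such laws. We use two published results.

**Fact A** ([3, Theorem 1.2], with one weight function) *Given integer weights on the pairs and a function of the total weight, presented by a comparison oracle, a maximizing assignment can be found with probability at least $1/2$ in time polynomial in $n$ and in the largest absolute weight.*

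**Fact B** ([1, Chapter 13]) *The sign vectors realized on $\mathbb R^v$ by $s$ integer polynomials of degree at most $d$, with $b$-bit coefficients, can be listed with $s^{v+1}d^{O(v)}$ arithmetic operations on integers of $b\,d^{O(v)}$ bits.*

Let $\delta$ be the inverse of an integer, chosen as a sufficiently small constant multiple of $\varepsilon$. Put $\lambda=\delta^\beta$. The integers $\beta$ and $C_0$ used here depend only on $W$ and come from Lemmas 7 and 8.

For $q\in\Delta$ and a $k$-set $J\subseteq T$ with $H_{IJ}(q)$ nonsingular, define
$$A(q)=H_{IJ}(q)^{-1}H_{IT}(q).\tag{3}$$
Its columns in $J$ form the identity matrix. By Cramer's rule, $A_{jx}=N_{jx}/N$. Here $N=\det H_{IJ}$, and $N_{jx}$ is the same minor with column $j$ replaced by column $x$.

A *cell* is a set
$$Q=\{q\in\Delta:\ g_x\le q_x\le g_x+\delta\text{ for }x\in S,\ \ q_x=0\text{ for }x\notin S\},$$
where $|S|\le k+1$ and the *corner* $g\in\Delta\cap\delta\mathbb Z^T$ is supported on $S$.

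On a cell, a Taylor polynomial of degree $\beta+2$ approximates each entry of $H_{IT}$ within $O(\lambda\delta^3)$. We compute its coefficients to sufficient precision by Lemma 1, and then take minors. For small $\delta$, this gives polynomials $\tilde N,\tilde N_{jx}$ of bounded degree, with $O(\log(1/\delta))$-bit rational coefficients, such that
$$|\tilde N-N|\le\lambda\delta/8,\qquad|\tilde N_{jx}-N_{jx}|\le\lambda\delta/8\qquad\text{on }Q.\tag{4}$$

Call $q\in Q$ *good for $J$* if $|\tilde N(q)|\ge\lambda/2$ and all ratios $\tilde N_{jx}(q)/\tilde N(q)$ lie in $[-2,2]$. Let $\tilde A(q)$ be the matrix of these ratios, rounded down to multiples of $\delta$.

> **Algorithm 1**
>
> 1. For each cell $Q$ and each $k$-set $J$, list the distinct matrices $\tilde A(q)$ over the points $q\in Q$ that are good for $J$.
> 2. For each listed matrix $\tilde A$, let $g$ be the corner of its cell. Approximate $F(g)$ and the entries of $\nabla F(g)$ within $\delta$ by multiples of $\delta$, obtaining $\tilde F$ and $\tilde G$. Define
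> $$\Psi(p)=\tilde F+\tilde G\cdot(p-g)-C_0\|\tilde A(p-g)\|_\infty.$$
> 3. Maximize each $\Psi$ over the laws of assignments, using Fact A.
> 4. Return the assignment that obtained the largest value in Step 3.

*An illustrative example.* For the smoothed Lorenz component, the optimal threshold $t$ is determined by $\mathbb E\,\ell'(t-X)=1$. For a fixed $t$, this equation defines a hyperplane of laws on which $W$ is affine. The hyperplane contains the point mass at $t$. Listing the hyperplanes through laws with few atoms thus plays the role of the enumeration of thresholds in [6, 12].

### 4.2 Correctness and complexity of Algorithm 1

Let $\Omega$ be the convex set of real points at $\ell_1$-distance less than $\rho$ from $\Delta$. The minors of $H$ of order $k+1$ vanish on $\Delta$, and hence on $\Omega$ by analyticity.

The flatness asserted in the next lemma is classical in differential geometry [7]. We include a proof because we also need the quantitative bound.

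**Lemma 6** *Let $p\in\Delta$ satisfy $D(p)\ne0$, and let $q\in\Omega$ satisfy $H_{IT}(p)(q-p)=0$. Then $\nabla F$ is constant on $[p,q]$, and $H(q)(q-p)=0$. Moreover, $|D(q)|\ge c_2|D(p)|^{2k}$, where $c_2>0$ depends only on $W$.*

*Proof* Write points as $(a,b)\in\mathbb R^I\times\mathbb R^{T\setminus I}$, and put $\xi=\nabla_aF$. Since $D(p)\ne0$, the pair $(\xi,b)$ is a system of coordinates near $p$. In these coordinates, the map $\nabla F=(\xi,G(\xi,b))$ has rank at most $k$. Hence $\partial G/\partial b=0$, so $G=G(\xi)$.

Put $F^*=a\cdot\xi+b\cdot G(\xi)-F$. Since $dF=\xi\cdot da+G\cdot db$, we have
$$dF^*=\big(a+G'(\xi)^\top b\big)\cdot d\xi.$$
Thus $F^*$ depends only on $\xi$, and
$$a=\nabla F^*(\xi)-G'(\xi)^\top b.$$
The level set of $\xi$ through $p$ is therefore locally affine, with direction $\ker H_{IT}(p)$. On this set, $\nabla F$ is constant and $H_{II}^{-1}=\partial a/\partial\xi$ is an affine function.

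Put $p_t=p+t(q-p)$ and $K(t)=H_{II}(p_t)$. For small $t$, we have shown that
$$\nabla F(p_t)=\nabla F(p),\qquad K(t)\big(K(0)^{-1}-t\,K(0)^{-1}K'(0)K(0)^{-1}\big)=\mathrm{Id}.$$
Both identities extend to $t\in[0,1]$ by analyticity. Differentiating the first gives $H(q)(q-p)=0$.

Finally, $K'(0)=O(1)$ and $K(0)^{-1}=O(|D(p)|^{-1})$. The second identity gives $K(1)^{-1}=O(|D(p)|^{-2})$. Taking determinants completes the proof. □

**Lemma 7** *There is an integer $\beta$, depending only on $W$, such that the following holds for all sufficiently small $\delta$. For each $p\in\Delta$, there are a point $q\in\Delta$ with at most $k+1$ nonzero coordinates and a $k$-set $J$ such that*
$$|N(q)|\ge\delta^\beta,\qquad|A_{jx}(q)|\le1\ \text{ for all }j,x,\qquad\|A(q)(p-q)\|_\infty\le2\delta.$$

*Proof* Consider the functions $\phi(s)=D((1-s)p+sp^0)$, for all possible $T$ and $p$. They are holomorphic and uniformly bounded within distance $\rho/2$ of $[0,1]$. They all take the same nonzero value at $1$.

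There are $r$ and $c_3>0$ such that $\max_{i\le r}|\phi^{(i)}(0)|\ge c_3$ for every such $\phi$. Otherwise, Montel's theorem would give a limit that has zero Taylor series at $0$ and is nonzero at $1$. Lemma 2 now gives $c_3\delta^r=O(\max_{[0,\delta]}|\phi|+\delta^{r+1})$. For small $\delta$, there is consequently a point $p'\in\Delta$ with
$$\|p'-p\|_1\le2\delta,\qquad|D(p')|\ge\delta^{r+1}.$$

Let $q$ be a vertex of the nonempty polytope $\{q\in\Delta:H_{IT}(p')(q-p')=0\}$. There are $k+1$ constraints besides non-negativity, so $q$ has at most $k+1$ nonzero coordinates. By Lemma 6, $H(q)(p'-q)=0$, and $|D(q)|\ge\delta^\beta$ with $\beta=2k(r+1)+1$.

Choose $J$ to maximize $|\det H_{IJ}(q)|$. Then $|N(q)|\ge|D(q)|$, and Cramer's rule bounds the entries of $A(q)$ by $1$. The last inequality follows from $A(q)(p-q)=A(q)(p-p')$. □

**Lemma 8** *There is an integer $C_0$, depending only on $W$, such that whenever (3) is defined and $p\in\Delta$,*
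$$|F(p)-F(q)-\nabla F(q)\cdot(p-q)|\le C_0\|A(q)(p-q)\|_\infty.$$

*Proof* The rows $I$ of $H(q)$ form a basis of its row space. By symmetry, the columns $I$ form a basis of its column space. Hence $D(q)\ne0$.

Let $z$ be the vector that is supported on $J$ and equals $A(q)(p-q)$ there. Then $A(q)(p-z-q)=0$. If $\|z\|_1<\rho$, then $p-z\in\Omega$, and Lemma 6 gives
$$F(p-z)=F(q)+\nabla F(q)\cdot(p-z-q).$$
The claim follows because the first derivatives of $F$ are bounded. If $\|z\|_1\ge\rho$, it follows because its left-hand side is bounded and $\|z\|_\infty\ge\rho/k$. □

**Proposition 1** *The functions $\Psi$ of Algorithm 1 satisfy $\max_\Psi\Psi(p)=F(p)+O(\delta)$, uniformly for $p\in\Delta$.*

*Proof* Let $q$ be good for $J$. By (4), $|N(q)|\ge\lambda/4$ and
$$\Big|\frac{N_{jx}}N-\frac{\tilde N_{jx}}{\tilde N}\Big|\le\frac{|N_{jx}-\tilde N_{jx}|+2|N-\tilde N|}{|N|}\le\frac{3\delta}2.$$
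Thus $A(q)$ and $\tilde A(q)$ differ entrywise by at most $3\delta$. Also $\|q-g\|_1=O(\delta)$. The corresponding function therefore satisfies
$$\Psi(p)=F(q)+\nabla F(q)\cdot(p-q)-C_0\|A(q)(p-q)\|_\infty+O(\delta).\tag{5}$$
By Lemma 8, $\Psi(p)\le F(p)+O(\delta)$.

Conversely, given $p$, take $q$ and $J$ from Lemma 7. The point $q$ lies in a cell, and (4) shows that it is good for $J$. For the corresponding function, (5) and Lemmas 7 and 8 give $\Psi(p)\ge F(p)-O(\delta)$. □

**Theorem 2** *If $W$ is admissible and analytic, with finite rank $k$, then $W$-ASSIGNMENT has a randomized algorithm running in time $O\big(L^{O(1)}+(n/\varepsilon)^{O(k+1)}\big)$.*

*Proof* There are $(n/\delta)^{O(k)}$ pairs $(Q,J)$. For each pair, consider the affine functions defining $Q$ and the polynomials
$$\tilde N\pm\lambda/2,\qquad\tilde N_{jx}-i\delta\tilde N\quad(i\in\mathbb Z,\ |i|\le2/\delta).$$
Their signs determine whether a point lies in $Q$ and is good, and if so they determine $\tilde A$. These are $O(n^2/\delta)$ polynomials of bounded degree in at most $k+1$ variables. By Fact B, Step 1 takes time $O((n/\delta)^{O(k)})$. Each evaluation of $W$ in Steps 1 and 2 involves $O(1)$ atoms and $O(\log(1/\delta))$ bits, so its cost does not affect the exponent.

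The value of $\Psi$ on an assignment depends on $k+1$ sums of integer weights of magnitude $O(1/\delta)$. Shift these weights to make them non-negative. Then combine them as digits of a single weight, in a base of order $n/\delta$ that avoids carries. Fact A maximizes $\Psi$ in time $O((n/\delta)^{O(k)})$. We run it twice and keep the better assignment.

Let $p^*$ be the law of an optimal assignment. By Proposition 1, some $\Psi$ satisfies $\Psi(p^*)\ge F(p^*)-O(\delta)$. With probability at least $3/4$, this function is maximized correctly. The largest value found in Step 3 is then at least $F(p^*)-O(\delta)$. By Proposition 1 again, so is the welfare of the returned assignment. Our choice of $\delta$ makes this loss at most $\varepsilon/2$, and the initial rounding costs at most $\varepsilon/2$. □

Randomness enters only through Fact A. A deterministic polynomial algorithm for bipartite exact matching, as announced in [4], would remove it.

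### 4.3 Convex functions

Convexity means that merging two populations never gives more than the weighted average of their welfare. Fair OWAs have this property. For convex functions, analyticity and randomness are both unnecessary.

**Theorem 3** *If $W$ is admissible and convex, with finite rank $k$, then $W$-ASSIGNMENT can be solved deterministically within the time bound of Theorem 2, by $O((n^2/\varepsilon)^{k+1})$ calls to the Hungarian algorithm.*

*Proof* Round the utilities as before, let $T$ be the set of positive entries, and put $F=W_T$. Let $p$ be interior to $\Delta_T$. The convex function $G(q)=F(q)-\nabla F(p)\cdot q$ is minimal at $p$.

For $\tau>0$, take a minimizer of $G(q)-\tau\|q\|_2^2$. At this point, the Hessian of $F$ is positive definite along the smallest face containing it. That face has dimension at most $k$. Letting $\tau\to0$, we obtain a minimizer $q$ of $G$ with at most $k+1$ atoms.

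All points of $[p,q)$ are interior minimizers of $G$, so $\nabla G$ vanishes there. By continuity, it vanishes at $q$. The tangent plane of $F$ at $q$ thus agrees with $F$ at $p$. Replacing $q$ by the corner of its cell changes this plane by $O(\delta)$ on $\Delta_T$.

All tangent planes lie below $F$. Hence $F$ is within $O(\delta)$ of the maximum of its tangent planes at the corners, and by continuity this also holds on the boundary. There are $O((n^2/\delta)^{k+1})$ corners. We compute each plane within $\delta$, maximize it by the Hungarian algorithm, and keep the assignment with the largest value. □

Theorems 1–3 together give the classification.

**Theorem 4** *Assume the randomized ETH. There are absolute constants $c,C>0$ such that every admissible $W$ that is analytic or convex satisfies*
$$c\,(\operatorname{rank}W+1)\le\chi(W)+1\le C\,(\operatorname{rank}W+1).$$
*Such a function has a fully polynomial scheme if and only if its rank is finite.*

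## 5 Welfare functions that commute with changes of scale

Call $W$ *homogeneous* if $W(aX)=aW(X)$ for $0<a\le1$. A nonlinearity of such a function repeats itself at every scale. We show that distant scales contribute independently to the rank.

**Theorem 5** *Let $W$ be analytic and homogeneous, and let it satisfy (A2) with $\alpha>1/2$. If its rank $k$ is finite, then $W$ is a multiple of the mean.*

*Proof* Put $K_j(x_1,\dots,x_j)=\partial_{x_1}\cdots\partial_{x_j}W(0)$, where the derivatives are taken at the point mass at $0$. Each $K_j$ is homogeneous of degree one.

If $K_j$ vanishes for all $j\ge2$, analyticity makes $W$ affine in the law. Its value on the constant $x$ is proportional to $x$, and we are done. Otherwise, let $j\ge2$ be minimal with $K_j\not\equiv0$. We derive two incompatible bounds.

*An upper bound on a dimension.* For a finite $T$, let $P$ be the term of degree $j$ in the Taylor series of $W_T$ at $0$. By minimality of $j$, its Hessian at $p\in\Delta_T$ is $\lim_{t\downarrow0}t^{2-j}H(tp)$. It therefore has rank at most $k$ on $\Delta_T$, and hence everywhere.

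Take a point where this rank has its maximum value $k'$. By the constant rank theorem, all values of $\nabla P$ near this point are attained on an affine subspace of dimension $k'$. On that subspace, $\nabla P$ is a polynomial map of degree at most $j-1$. These values thus lie in a linear space $V$ of dimension at most $\binom{k+j-1}{k}$.

A polynomial map that sends an open set into $V$ takes all its values in $V$, and so do its derivatives. Consequently,
$$\dim\operatorname{span}\big\{(K_j(x,y))_{x\in T}:y\in T^{j-1}\big\}\le\binom{k+j-1}{k}\qquad\text{for every }T.\tag{6}$$

*Separation of scales.* Suppose that one argument of $K_j$, say $x_1$, is at most $\eta\le1$. For $h\le1/j$, consider on $[0,h]^j$ the function
$$G(t)=W\Big(\sum_{i\ge1}t_ie_{x_i}\Big)-W\Big(\sum_{i\ge2}t_ie_{x_i}\Big).$$
By (A2), $|G|\le M\eta^\alpha$. Its mixed derivative in $t_1,\dots,t_j$ at $0$ is $K_j(x_1,\dots,x_j)$. Lemma 2 with $h=\eta^{\alpha/(r+1)}/j$ gives
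$$|K_j(x_1,\dots,x_j)|=O(\eta^\tau),\qquad\tau=\alpha\Big(1-\frac j{r+1}\Big).\tag{7}$$
Fix $r$ so large that $\tau>1/2$.

Choose $x\in(0,1]$ and $y\in(0,1]^{j-1}$ with $K_j(x,y)\ne0$. For an integer $R$ and $0<s<1$, form the matrix
$$Z_{ab}=s^{-(a+b)/2}K_j(s^ax,s^by),\qquad1\le a,b\le R.$$
By homogeneity, its diagonal entries equal $K_j(x,y)$. Factoring out $s^{\min(a,b)}$ and applying (7) shows that its other entries are $O(s^{(\tau-1/2)|a-b|})$. Thus $Z$ is nonsingular for small $s$. Since $R$ is arbitrary, this contradicts (6). □

The condition $\alpha>1/2$ is sharp. The Atkinson function $(\mathbb E\sqrt X)^2$ is admissible with $\alpha=1/2$, analytic, homogeneous, and of rank one.

**Corollary 1** *Assume the randomized ETH. Let $W$ be admissible and analytic. Suppose that $W(aX+b)=aW(X)+b$ whenever $a>0$ and both variables take values in $[0,1]$. Then $W$ has a fully polynomial scheme if and only if $W(X)=\mathbb EX$ for all $X$.*

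*Proof* If $|X-Y|\le h\le1$, then $X/2\le(Y+h)/2\le1$. By (A1) and the assumed identity, $W(X)\le W(Y)+h$. Hence (A2) holds with $\alpha=1$.

If a scheme exists, Theorems 1 and 5 make $W$ a multiple of the mean. The identity forces the multiple to be $1$. The converse follows from the Hungarian algorithm. □

A non-decreasing function $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$ generates the OWA weights
$$w_i=\varphi\Big(\frac{n-i+1}n\Big)-\varphi\Big(\frac{n-i}n\Big).$$
They correspond to $W(X)=\int_0^1\varphi(\Pr(X>t))\,dt$ [18], and they are non-increasing when $\varphi$ is convex. Corollary 1 applies directly.

**Corollary 2** *Assume the randomized ETH. If $\varphi$ is analytic on a neighbourhood of $[0,1]$, computable in polynomial time, and not the identity, then its OWA assignment problem has neither an exact polynomial algorithm nor a fully polynomial scheme. This includes the classical Gini weights $w_i=(2(n-i)+1)/n^2$.*

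## 6 Conclusion

Under the randomized ETH, the rank of an admissible analytic or convex welfare function decides whether its assignment problem has a fully polynomial scheme. It also gives the order of the best exponent. For analytic functions, tractability together with invariance under changes of unit and origin leaves only utilitarianism. The tractable fair OWAs of [12] escape this conclusion because their generators have corners.

Three questions remain open. Our lower bound covers every admissible function, but we have no algorithm for those of finite rank that are neither analytic nor convex. Our algorithms have additive error, so they do not settle exact optimization with utilities written in binary. Finally, we have not classified functions with corners, nor criteria that distinguish between agents, such as general Choquet integrals.
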